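# Universal correlations of characteristic polynomials for random lifts of graphs with degrees at least three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large-$N$ behaviour of the average product of any fixed number of characteristic polynomials for random $N$-lifts of a fixed connected graph with all degrees at least three. The graph may carry arbitrary positive hopping amplitudes, real potentials and an irreducible unitary gauge field. The arguments lie within a bounded number of level spacings of one regular energy of the spectrum. Regular means that the Green functions of the covering tree stay bounded there and that the potential is not identically equal to this energy; only finitely many energies are excluded. The limit is the Grassmannian integral of the GOE, GUE or GSE in the bulk, the matrix Airy integral at an edge, and the matrix Pearcey integral at a cusp. The prefactor is explicit, and it is nonzero unless the energy is an eigenvalue of the base graph. In the bulk this gives Keating–Snaith formulas for all even moments. The proof uses fermionic replicas and makes no ansatz for the order parameter.

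## 1. Introduction

The characteristic polynomial of a random matrix depends on the eigenvalue fluctuations at every scale. For the classical ensembles, its normalised moments grow as a power of the dimension, with an explicit constant [1, 2, 3]. Keating and Snaith conjectured that the moments of the Riemann zeta function are given by the same expression times an Euler product [1]. The local correlations of characteristic polynomials are known to be universal among Wigner matrices [4, 5].

Much less is known for matrices with a bounded number of entries per row, where the replica and supersymmetric methods lead to an integral over a functional order parameter [6, 7]. Metz [8] tested this formalism on the Gaussian ensembles. He found that the fluctuations around the replica-symmetric saddle point give the logarithmic number variance but miss its constant term, and attributed this to saddle points that break replica symmetry [9]. Among the next targets he listed moments of characteristic polynomials of non-invariant matrices, random regular graphs, and the inclusion of symmetry breaking. The obstacle to a proof is that the action is complex, so that solving the saddle-point equations does not tell which solutions contribute.

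The closest rigorous result is due to Afanasiev [10]. For Erdős–Rényi graphs with Gaussian weights, he treated two polynomials at bounded mean degree, and any even number when the degree diverges. The local eigenvalue statistics of uniform regular graphs have been identified at the edge [11] and in the bulk [12], but such limits in distribution do not determine the moments. For lifts of a general graph, one knows the location of the spectrum [13], a local law [14] and a combinatorial formula for the average of one polynomial [15]. We are not aware of a universality result for these lifts on the scale of the level spacing.

Here we compute the average product of any fixed number $k$ of characteristic polynomials near one regular energy, for lifts of any connected base graph with degrees at least three. The Dyson index $\beta\in\{1,2,4\}$ is fixed by the gauge field, which we assume irreducible. Every regular energy in the spectrum is a bulk point, an edge or a cusp, and Theorems 1 and 2 cover the three cases. For example, take real scalar weights and a regular bulk energy $E$ that is not an eigenvalue of the base. Then

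$$\big\langle \det(E-H_N)^{2p}\big\rangle\sim\mathcal A_p\,|Z|^{2pN}\,(8\pi^2\rho^2\kappa N)^{2p^2}\prod_{j=1}^{p}\frac{(2j-1)!}{(2p+2j-1)!}.$$

The last product is the Keating–Snaith constant of the orthogonal class. The numbers $Z,\rho,\kappa$ are computed on the covering tree, and $\mathcal A_p$ is an Euler product over the cycles of the base. The whole leading term comes from saddle points that break replica symmetry.

The central step is to construct a contour on which all maxima of the integrand can be found, by means of a sharp inequality in the Grassmann algebra. This inequality is related to the problem of bounding exterior products [16]. Its extremisers are Gaussian, as in Lieb's theorem [17] and in the entropy inequality of [18], and we identify them by an argument of Kac–Bernstein type. The expression of the fluctuations as a sum over cycles follows [7]. For positive partition functions, its relation to graph covers and zeta functions appears in [19, 20].

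Section 2 defines the ensemble and classifies the regular energies. Section 3 gives an exact integral representation, and section 4 finds its dominant saddle points and their fluctuations. Section 5 contains the main theorems and an application to Ramanujan lifts. We close with some remarks on what remains open.

## 2. The ensemble and its covering tree

Let $\mathcal B$ be a finite connected graph with all degrees at least three. Loops and multiple edges are allowed. Each edge gives two directed edges $e$ and $\bar e$, and we always write $v$ for the origin and $w$ for the end of $e$. The set of directed edges leaving $v$ is $\partial v$, and $e\to f$ means $f\in\partial w\setminus\{\bar e\}$.

Fix hopping amplitudes $t_e=t_{\bar e}>0$, potentials $W_v\in\mathbb R$ and matrices $U_e=U_{\bar e}^{-1}\in U(r)$. For each edge, draw independently a uniform permutation $\pi_e=\pi_{\bar e}^{-1}$ of $\{1,\dots,N\}$. The random lift is the Hermitian matrix

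$$(H_N\varphi)(v,i)=W_v\,\varphi(v,i)+\sum_{e\in\partial v}t_eU_e\,\varphi(w,\pi_e(i)),\qquad \varphi(v,i)\in\mathbb C^r .$$

A single vertex with $d/2$ loops gives the permutation model of $d$-regular graphs. Our object is the ensemble average

$$\mathcal G_N(z_1,\dots,z_k)=\Big\langle\prod_{j=1}^k\det(z_j-H_N)\Big\rangle .$$

After a change of basis at each vertex, $U_e=1$ on a spanning tree. We assume that the $U_e$ then generate an irreducible group. We set $\beta=1$, $2$ or $4$ according as this representation is real, complex or quaternionic [21]. For $r=1$, this means $\beta=1$ if all $U_e=\pm1$ and $\beta=2$ otherwise. Put

$$n=k\ \ (\beta=1,2),\qquad n=2k\ \ (\beta=4),\qquad \nu=kr/n,\qquad\theta=2/\beta .$$

The number $\nu$ is an integer, since $r$ is even when $\beta=4$.

On the universal covering tree the gauge field can be removed. The Green functions $g_e$ of its branches and $1/D_v$ of its vertices obey

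$$g_e=\Big(z-W_w-\sum_{e\to f}\sigma_f\Big)^{-1},\qquad \sigma_e=t_e^2g_e,\qquad D_v=z-W_v-\sum_{e\in\partial v}\sigma_e. \tag{1}$$

For $\operatorname{Im}z>0$ there is exactly one solution with all $\operatorname{Im}g_e<0$, by the usual contraction in the hyperbolic metric. It is an algebraic function of $z$ [22]. We write

$$J_e=1-t_e^2g_eg_{\bar e}=D_vg_{\bar e}=D_wg_e,\qquad m=\nu\sum_v\frac1{D_v},\qquad Z=\bigg(\frac{\prod_vD_v}{\prod_{\rm edges}J_e}\bigg)^{\nu}. \tag{2}$$

The function $m$ is the Stieltjes transform of a measure whose support is the spectrum of the tree.

We call $E\in\mathbb R$ **regular** if all $g_e$ and $1/D_v$ stay bounded as $z\to E$ from the upper half-plane, and if $W_v\ne E$ for at least one $v$. By algebraicity, all but finitely many energies are regular. At a regular energy $g_e$, $D_v$ and $J_e$ have finite nonzero limits, and symbols without an argument will denote these limits.

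Let $L_{ef}=t_e^2|g_e|^2$ if $e\to f$, and $L_{ef}=0$ otherwise. This non-backtracking matrix is irreducible under our assumptions on $\mathcal B$. The following classification is of a familiar kind [14, 23]. We prove it because its details are needed later.

**Lemma 1.** *Let $E$ be a regular energy in the spectrum of the tree. Then $Ly=y$ for a positive vector $y$, which we normalise by*

$$\nu\sum_v\frac{y_v}{|D_v|^2}=1,\qquad y_v=\sum_{e\in\partial v}y_e .$$

*Moreover, one of the following holds.*

*(i) The density $\rho=-\operatorname{Im}m/\pi$ is positive and $\operatorname{Im}\sigma_e=-\pi\rho\,y_e$. We call $E$ a bulk point.*

*(ii) All $g_e$ are real. The nearby solutions of eq. (1) form an analytic curve, parametrised by the increment $X$ of $m$, on which*

$$\sigma_e(X)=\sigma_e+y_eX+O(X^2),\qquad z(X)=E+X^R/\gamma+O(X^{R+1}). \tag{3}$$

*Either $R=2$ and $\gamma\in\mathbb R\setminus\{0\}$, and we call $E$ an edge, or $R=3$ and $\gamma>0$, and we call $E$ a cusp.*

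*Proof.* Equation (1) gives

$$-\operatorname{Im}\sigma_e=t_e^2|g_e|^2\Big(\operatorname{Im}z-\sum_{e\to f}\operatorname{Im}\sigma_f\Big).$$

Letting $z\to E$ shows that $L$ has spectral radius at most one. If some $\sigma_e$ is not real at $E$, then $-\operatorname{Im}\sigma$ is a nonzero nonnegative fixed vector. It is therefore positive, and (i) follows.

Otherwise, the linearisation of eq. (1) is $(1-L)\,d\sigma=-t^2g^2\,dz$. If $1-L$ were invertible, $m$ would continue as a real analytic function through $E$, and $E$ would lie outside the spectrum. So the Perron eigenvalue is one. The positive vector $t^2g^2$ is not in the range of $1-L$, because the left Perron vector is positive. Hence the solutions form a real analytic curve with tangent $(d\sigma,dz)=(y,0)$, along which $dm=1$. The curve contains the physical solution, so $z(X)$ is not constant. This gives eq. (3) for some $R\ge2$ and some real $\gamma\neq0$.

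For $z=E+i\eta$ with small $\eta>0$, there are $R$ solutions $X\sim(i\gamma\eta)^{1/R}$. Each one in the lower half-plane has all $\operatorname{Im}g_e<0$, so there can be only one such root. This leaves $R=2$, or $R=3$ with $\gamma>0$. ∎

From now on $E$ is as in Lemma 1, and we define

$$\alpha_e=\frac{y_e}{y_v},\qquad \kappa=\nu\sum_v\frac1{|D_v|^{2}}\sum_{\{e,f\}\subset\partial v}y_ey_f, \tag{4}$$

where the inner sum runs over unordered pairs of distinct edges. Conjugation by $y$ turns $L$ into the stochastic matrix with entries $y_f/(y_w-y_{\bar e})$ for $e\to f$. These entries are strictly less than one, because the degrees are at least three.

## 3. Replica representation at finite size

Let $M=kr$, and let $\Lambda$ be the Grassmann algebra with $2M$ generators $\Psi=(\bar\psi,\psi)$, where $\psi$ is indexed by a basis of $\mathbb C^r\otimes\mathbb C^k$. Each pair $(\bar\psi_a,\psi_a)$ is called a flavour. Let $I=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, and call a $2M\times2M$ matrix $\mathbf C$ self-dual if $I\mathbf C$ is antisymmetric. We put

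$$\omega[\mathbf C]=\tfrac12\Psi^TI\mathbf C\Psi,\qquad\omega=\omega[1]=\bar\psi^T\psi,$$

and normalise the Berezin integral by $\int e^\omega=1$.

The matrices $h_e=\operatorname{diag}(\bar U_e,U_e)\otimes1_k$ are unitary and symplectic. Let $\mathcal H$ be the real space of Hermitian self-dual matrices that commute with all $h_e$. By Schur's lemma, $\mathcal H$ is the space of $n\times n$ Hermitian matrices over the quaternions ($\beta=1$), the complex numbers ($\beta=2$) or the reals ($\beta=4$). Its dimension is $n+\theta n(n-1)$, and its trace is $\operatorname{tr}=\operatorname{Tr}/2\nu$. Vectors $z,s\in\mathbb C^k$ define diagonal elements $\mathbf z,S$ of the complexification $\mathcal H_{\mathbb C}$. In the $n\times n$ picture, each of their entries occurs twice when $\beta=4$.

We first distribute the diagonal of $E-H_N$ over the edges. Set

$$\epsilon_e=\sigma_e+\alpha_eD_v,\qquad\mu_e=|D_v|\sqrt{\alpha_e(1-\alpha_e)}.$$

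By Lemma 1 the $\epsilon_e$ are real, and $\sum_{e\in\partial v}\epsilon_e=E-W_v$. When one edge is fixed, we drop the index $e$ and use a prime for $\bar e$.

**Lemma 2.** *On every edge, $\epsilon/\mu=\epsilon'/\mu'$ and $\epsilon\epsilon'+\mu\mu'=t^2$.*

*Proof.* Put $A=\sigma_e=\epsilon-\alpha D_v$ and $B=\sigma_e+D_v=\epsilon+(1-\alpha)D_v$. Equation (1) says that $AB'=A'B=t^2$. With $\lambda=\alpha(1-\alpha)y_v/[\alpha'(1-\alpha')y_w]$, the components $e$ and $\bar e$ of $Ly=y$ read

$$(1-\alpha)|A|^2=\lambda\alpha't^2,\qquad\alpha|B|^2=\lambda(1-\alpha')t^2.$$

Their sum is $\epsilon^2+\mu^2=\lambda t^2$, and by symmetry $\epsilon'^2+\mu'^2=t^2/\lambda$. Also

$$\epsilon'=t^2\Big(\frac{1-\alpha'}{B}+\frac{\alpha'}{A}\Big)=\frac{\alpha\bar B+(1-\alpha)\bar A}{\lambda}=\frac\epsilon\lambda .$$

Hence $\mu'=\mu/\lambda$, and both identities follow. ∎

The product of determinants is a Berezin integral over one copy of $\Psi$ for each vertex of the lift. Its integrand has a factor $e^{\omega[\mathbf z-E]}$ at each vertex, and a factor

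$$K_e(\Psi,\Psi')=\exp\big(\epsilon_e\,\omega(\Psi)+\epsilon_{\bar e}\,\omega(\Psi')-t_e\Psi^TIh_e\Psi'\big)$$

on each edge above $e$.

Give $\Lambda$ a scalar product $\langle\cdot|\cdot\rangle_e$ in which the monomials are orthogonal and those of degree $j$ have squared norm proportional to $\mu_e^{-j}$. Expand $K_e$ in the orthonormal monomials for $e$ and $\bar e$. For one flavour with $h_e=1$, Lemma 2 shows that the even and odd blocks of the coefficient matrix are, up to a common factor,

$$\begin{pmatrix}1&\epsilon/\mu\\ \epsilon/\mu&-1\end{pmatrix},\qquad\sqrt{1+\epsilon^2/\mu^2}\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

For $M$ flavours we obtain the tensor power, up to signs of the rows, and $h_e$ acts unitarily. We can therefore normalise the scalar products so that **the coefficient matrix of every $K_e$ is unitary**.

Choose an orientation of each edge. Let $x_e$ be a standard complex Gaussian vector in the even subalgebra $\Lambda^0$, independently for different edges, and set

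$$x_{\bar e}=\langle x_e|K_e\rangle_e, \tag{5}$$

where the scalar product acts on the first variable of $K_e$. By unitarity, $\|x_{\bar e}\|_{\bar e}=\|x_e\|_e$, and eq. (5) also holds with $e$ and $\bar e$ exchanged. The covariance of $x_e(\Psi)$ and $x_{\bar e}(\Psi')$ is the even block of $K_e$.

Let $\eta_e,\eta_{\bar e}$ be odd polynomials in $\Psi$, with anticommuting Gaussian coefficients, whose only nonzero covariance is the odd block of $K_e$. Wick's theorem turns the average of $N$ factors $x_e+\eta_e$ and $N$ factors $x_{\bar e}+\eta_{\bar e}$ into the sum over $\pi_e$. Thus

$$\mathcal G_N=\Big(\prod_{\rm edges}\frac1{N!}\Big)\;\mathbb E\prod_vP_v(x+\eta)^N,\qquad P_v(x)=\int e^{\omega[\mathbf z-E]}\prod_{e\in\partial v}x_e . \tag{6}$$

Let $(\cdot,\cdot)$ be the bilinear pairing inverse to the even block of $K_e$, so that $(x_e,x_{\bar e})=\|x_e\|_e^2$ under eq. (5). The rational function

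$$\mathcal Z(x;\mathbf z)=\frac{\prod_vP_v(x)}{\prod_{\rm edges}(x_e,x_{\bar e})}$$

depends only on the lines spanned by the $x_e$. Its critical points with nonzero value solve

$$x_{\bar e}(\Psi')\propto\int d\Psi\;K_e(\Psi,\Psi')\,e^{\omega[\mathbf z-E]}\prod_{f\in\partial v\setminus\{e\}}x_f(\Psi) \tag{7}$$

for all $e$. Equation (5) defines a compact contour $\mathcal X$, with one projective space $\mathbb P(\Lambda^0)$ for each edge. We give it the Fubini–Study metric.

Now expand eq. (6) in the finitely many anticommuting coefficients, and integrate over the lengths $\|x_e\|_e$. Let $n_0=\dim\Lambda^0$. A term with $j$ factors $\eta_e$ and $j$ factors $\eta_{\bar e}$ produces the radial moment

$$\frac{(N-j+n_0-1)!}{(n_0-1)!}\sim\frac{N!\,N^{n_0-1-j}}{(n_0-1)!}.$$

In effect, $\eta$ is rescaled by $N^{-1/2}$. Since $\mathbb P(\Lambda^0)$ has volume $\pi^{n_0-1}/(n_0-1)!$, we arrive at the exact formula

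$$\mathcal G_N=\Big(\frac N\pi\Big)^{\dim_{\mathbb R}\mathcal X/2}\int_{\mathcal X}\mathcal Z(x;\mathbf z)^N\,a_N(x;\mathbf z)\,dx. \tag{8}$$

Near any point of $\mathcal X$ where $\mathcal Z(x;E)\neq0$, the amplitude $a_N$ is holomorphic in a fixed complex neighbourhood. It converges there uniformly as $N\to\infty$ and $\mathbf z\to E$. For unit vectors $x_e$ on the contour, its limit is

$$a(x)=\mathbb E\,e^{V(\eta)},\qquad V(\eta)=\sum_v\frac1{P_v(x)}\sum_{\{e,f\}\subset\partial v}\int\eta_e\eta_f\prod_{f'\in\partial v\setminus\{e,f\}}x_{f'}. \tag{9}$$

On all of $\mathcal X$, the integrand in eq. (8) is bounded by $CN^C|\mathcal Z|^{N-C}$. So, for $\mathbf z\to E$, the complement of any neighbourhood of the maxima of $|\mathcal Z(\cdot;E)|$ contributes an exponentially smaller amount.

## 4. The dominant saddle points

### 4.1. An inequality in the Grassmann algebra

In this subsection the monomials are orthonormal. For $x\in\Lambda^0$ with homogeneous parts $x^{(2j)}$, and for $0\le\alpha\le1$, define

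$$\|x\|_\alpha^2=\sum_{j=0}^M\alpha^j(1-\alpha)^{M-j}\|x^{(2j)}\|^2 .$$

**Lemma 3.** *Let $\alpha_1,\dots,\alpha_d>0$ have sum one, and let $x_1,\dots,x_d\in\Lambda^0$ be nonzero. Then*

$$\Big|\int\prod_{i=1}^dx_i(\sqrt{\alpha_i}\,\Psi)\Big|\le\prod_{i=1}^d\|x_i\|_{\alpha_i}. \tag{10}$$

*If $d\ge3$, equality holds exactly when all $x_i$ are multiples of a single $e^{\omega[\mathbf U]}$, with $\mathbf U$ self-dual and unitary.*

*Proof.* Since $\|x\|_1=|\int x|$, eq. (10) follows by iterating the two-factor inequality

$$\big\|x(\sqrt{\alpha_1/\alpha}\,\Psi)\;y(\sqrt{\alpha_2/\alpha}\,\Psi)\big\|_\alpha\le\|x\|_{\alpha_1}\|y\|_{\alpha_2},\qquad\alpha=\alpha_1+\alpha_2\le1. \tag{11}$$

By continuity, it suffices to prove this for $\alpha<1$.

*A transformation that increases the left-hand side.* Define $x^\sharp$ by $\langle x|\cdot\rangle=\int x^\sharp\,(\cdot)$. On even elements, $x^{\sharp\sharp}=x$. Take a second set of generators $\Theta$. For a real symmetric matrix $A=\begin{pmatrix}a&b\\b&c\end{pmatrix}$, let $\hat A$ be the substitution $(\Psi,\Theta)\mapsto(a\Psi+b\Theta,\,b\Psi+c\Theta)$. This is a self-adjoint operator, and its absolute value is the substitution by $|A|=\sqrt{A^2}$. Put

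$$\Delta=\det(1+A^2)=1+a^2+2b^2+c^2+(\det A)^2,$$

$$F_{x,y}(A)=\frac{\langle x(\Psi)y(\Theta)|\hat A|x(\Psi)y(\Theta)\rangle}{\Delta^{M}}=\frac1{\Delta^{M}}\int x^\sharp(\Psi)\,y^\sharp(\Theta)\,x(a\Psi+b\Theta)\,y(b\Psi+c\Theta).$$

Let $A_0$ be $\sqrt{\alpha/(1-\alpha)}$ times the orthogonal projection on $(\sqrt{\alpha_1},\sqrt{\alpha_2})$, and let $A_\infty=\operatorname{diag}\big(\sqrt{\alpha_i/(1-\alpha_i)}\big)$. The squares of the two sides of eq. (11) are $F_{x,y}(A_0)$ and $F_{x,y}(A_\infty)$.

Suppose that $A\ge0$ and $a,c>0$. Substitute $\Theta\mapsto-(b\Psi+\Theta)/c$ in the integral, and use that $y$ is even. The Jacobian $c^{2M}$ is absorbed by the change $\Delta\mapsto\Delta/c^2$, and we obtain

$$F_{x,y}(A)=F_{x,y^\sharp}(\tilde A)\le F_{x,y^\sharp}(|\tilde A|),\qquad\tilde A=\frac1c\begin{pmatrix}\det A&-b\\-b&-1\end{pmatrix}. \tag{12}$$

Here $\det\tilde A=-a/c<0$. Hence $|\tilde A|$ is positive definite, and we may iterate $A_{l+1}=|\tilde A_l|$.

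*Convergence of the iteration.* The matrix $A^2(1+A^2)^{-1}$ has diagonal entries

$$r_1=\frac{a^2+b^2+(\det A)^2}{\Delta},\qquad r_2=\frac{c^2+b^2+(\det A)^2}{\Delta}.$$

Its off-diagonal entry is $b(a+c)/\Delta$, whose square is at most $2\chi$, where $\chi=b^2/\Delta$.

The step $A\mapsto\tilde A$ fixes $r_1$ and $\chi$, and sends $r_2$ to $1-r_2$. The step $\tilde A\mapsto|\tilde A|$ preserves the square of the matrix. It therefore fixes $r_1,r_2,\Delta$, and multiplies the off-diagonal entry by $\operatorname{Tr}\tilde A/\operatorname{Tr}|\tilde A|$. Using $(\operatorname{Tr}|\tilde A|)^2\le2\operatorname{Tr}\tilde A^2\le2\Delta/c^2$ and $ac\ge b^2$, we find

$$\frac{(\operatorname{Tr}\tilde A)^2}{(\operatorname{Tr}|\tilde A|)^2}=1-\frac{4a/c}{(\operatorname{Tr}|\tilde A|)^2}\le1-2\chi .$$

Thus $\chi_{l+1}\le\chi_l(1-2\chi_l)$, and $\chi_l\to0$. At even steps $(r_1,r_2)=(\alpha_1,\alpha_2)$, so $A_{2l}\to A_\infty$. Equation (12) now proves eq. (11).

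*The case of equality.* Let $d\ge3$ and suppose that eq. (10) is an equality. Any pair $i\ne j$ may be merged first, and $\alpha_i+\alpha_j<1$. So eq. (12) is an equality for $x_i,x_j$ at $A_0$. This means that $x_i(\Psi)x_j^\sharp(\Theta)$ is fixed by the substitution $O=\operatorname{sgn}\tilde A_0$. The reflection $O$ is proportional to the traceless part of $\tilde A_0$, which has no zero entry. Hence

$$x_i(\Psi)\,x_j^\sharp(\Theta)=x_i(\Psi\cos\phi+\Theta\sin\phi)\;x_j^\sharp(\Psi\sin\phi-\Theta\cos\phi),\qquad\sin2\phi\ne0. \tag{13}$$

Let $l_i$ and $l_j^\sharp$ be the lowest degrees occurring in $x_i$ and $x_j^\sharp$. The lowest term of eq. (13) is an eigenvector of the derivation induced by $\operatorname{diag}(1,-1)$, with eigenvalue $l_i-l_j^\sharp$. Being invariant under $O$, it is also an eigenvector for $O\operatorname{diag}(1,-1)O$. These two matrices generate $\mathfrak{sl}_2$, whose one-dimensional representations are trivial. Therefore $l_i=l_j^\sharp$.

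On the other hand, $x_j$ maximises a linear functional at fixed norm. By the Cauchy–Schwarz inequality, each homogeneous part of $x_j^\sharp$ is a multiple of the corresponding part of $\prod_{i\ne j}x_i(\sqrt{\alpha_i}\Psi)$. So $l_j^\sharp\ge\sum_{i\neq j}l_i=(d-1)l_j^\sharp$, and all lowest degrees vanish.

We may therefore take logarithms in eq. (13). Let $f$ and $f'$ be the parts of degree $2l$ of $\ln x_i$ and $\ln x_j^\sharp$. Setting $\Theta=0$, and then $\Psi=0$, gives

$$f=f\cos^{2l}\phi+f'\sin^{2l}\phi,\qquad f'=f\sin^{2l}\phi+f'\cos^{2l}\phi .$$

For $l\ge2$ both parts vanish, and for $l=1$ they agree. Since $d\geq3$, all $x_i$ and $x_i^\sharp$ are multiples of the exponential of one quadratic form.

A unitary change of generators, which changes $\sharp$ only by a phase, brings this exponential to $\prod_a(1+\lambda_a\bar\psi_a\psi_a)$ with $\lambda_a\ge0$. Its image under $\sharp$ is $\prod_a(\lambda_a+\bar\psi_a\psi_a)$, so all $\lambda_a=1$ and $\mathbf U$ is unitary. Conversely, both sides of eq. (10) equal one for such an exponential. ∎

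### 4.2. The maxima on the contour

Let $\mathrm{Gr}_p$ be the Grassmannian of projections $\Pi\in\mathcal H$ with $\operatorname{tr}\Pi=p$, and put $q=n-p$.

**Proposition 4.** *At a bulk point, the maxima of $|\mathcal Z(\cdot;E)|$ on $\mathcal X$ are exactly the points*

$$x_e=e^{\alpha_e\omega[\mathbf D_v]},\qquad\mathbf D_v=D_v\Pi+\bar D_v(1-\Pi),\qquad\Pi\in\mathrm{Gr}_p,\quad0\le p\le n. \tag{14}$$

*They are critical points, with $\mathcal Z=Z^p\bar Z^q$. At an edge or a cusp there is a single maximum. It is the critical point $\mathbf D_v=D_v$, with $\mathcal Z=Z^n$.*

*Proof.* On $\mathcal X$ we have

$$|\mathcal Z|=\prod_v\frac{|P_v|}{\prod_{e\in\partial v}\|x_e\|_e}.$$

If we write $x_e(\Psi)=\tilde x_e(\sqrt{\alpha_e|D_v|}\,\Psi)$, then $\|x_e\|_e$ is a constant multiple of $\|\tilde x_e\|_{\alpha_e}$. By Lemma 3, the factor at $v$ is maximal exactly when $x_e\propto e^{\alpha_e\omega[\mathbf D_v]}$ for all $e\in\partial v$, with $\mathbf D_v/|D_v|$ self-dual and unitary.

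Suppose that all factors are maximal. Then $\langle x_e|\cdot\rangle_e$ is proportional to the functional $\int(\cdot)\prod_{f\in\partial v\setminus\{e\}}x_f$. So, for such configurations, the contour condition (5) is equivalent to the saddle-point equation (7).

Put $\mathbf D'=h_e\mathbf D_wh_e^{-1}$. The Gaussian integrals in eq. (7), for $e$ and for $\bar e$, give

$$(\epsilon'-\alpha'\mathbf D')\big(\epsilon+(1-\alpha)\mathbf D_v\big)=t^2=(\epsilon-\alpha\mathbf D_v)\big(\epsilon'+(1-\alpha')\mathbf D'\big). \tag{15}$$

The quadratic forms being integrated are invertible, since otherwise the result would have no constant term. Eliminating $\mathbf D'$ yields

$$\epsilon'(\epsilon-\alpha\mathbf D_v)\big(\epsilon+(1-\alpha)\mathbf D_v\big)=t^2\big(\epsilon+(\alpha'-\alpha)\mathbf D_v\big).$$

Since $E\ne W_v$ for some $v$, there is an edge with $\epsilon\ne0$. On this edge, Lemma 2 shows that the last equation is quadratic and that its roots have product $|D_v|^2$. One root is $D_v$, so the other is $\bar D_v$.

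As $\mathbf D_v$ is normal, it has the form (14) for a self-dual orthogonal projection $\Pi_v$, or it equals $D_v$ in the real case. Equation (15) propagates this to all vertices, with $\Pi_v=h_e\Pi_wh_e^{-1}$. Since $h_e=1$ on a spanning tree, the projection is the same at all vertices and belongs to $\mathcal H$.

Conversely, eq. (14) solves eq. (15). So all factors can be maximised simultaneously on $\mathcal X$, and we have found all the maxima. At these points $P_v=D_v^{\nu p}\bar D_v^{\nu q}$. The proportionality constant in eq. (7) is $g_{\bar e}^{-\nu p}\bar g_{\bar e}^{-\nu q}$, whence $(x_e,x_{\bar e})=J_e^{\nu p}\bar J_e^{\nu q}$. This gives the stated values. ∎

We need two further formulas. Whenever $\prod_{e\in\partial v}x_e=e^{\omega[\mathbf D_v]}$ with $\mathbf D_v\in\mathcal H_{\mathbb C}$ invertible, differentiation of the Pfaffian gives

$$\frac{d}{d\tau}\ln\mathcal Z(x;E+\tau S)\Big|_{\tau=0}=\operatorname{tr}\Big(S\;\nu\sum_v\mathbf D_v^{-1}\Big). \tag{16}$$

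Next, consider a tangent vector to $\mathcal X$ at a maximum, of the form $d\mathbf D_v=-iy_v\,dY$ with $dY\in\mathcal H$. In suitable orthonormal generators, the normalised $x_e$ is $\prod_a(\sqrt{1-\alpha_e}+\sqrt{\alpha_e}\,\bar\psi_a\psi_a)$. The vectors $\Psi_a\Psi_bx_e$ with $a<b$, projected off $x_e$, are orthogonal and have norm $1-\alpha_e$. So the edge contributes

$$\nu\,\alpha_e(1-\alpha_e)\,y_v^2\,|D_v|^{-2}\operatorname{tr}dY^2$$

to the squared length. Taking half the sum over directed edges gives

$$|dx|^2=\kappa\operatorname{tr}dY^2. \tag{17}$$

### 4.3. Gaussian fluctuations

At a maximum, put

$$u_e=t_eh_e\big(g_e\Pi+\bar g_e(1-\Pi)\big),$$

with $\Pi=1$ at an edge or a cusp. Let $T_j$ be the matrix whose $(e,f)$ block is the exterior power $\wedge^ju_e$ if $e\to f$, and zero otherwise. Set $\delta=2\theta pq$ in the bulk, and $\delta=n+\theta n(n-1)$ at an edge or a cusp. Define

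$$\mathcal A=\lim_{\tau\uparrow1}\;(1-\tau)^{\delta/2}\prod_{j=1}^{2M}\det(1-\tau T_j)^{(-1)^{j+1}/2}, \tag{18}$$

where the product is continued analytically from $\tau=0$. Each determinant is the inverse of a weighted Ihara zeta function, that is, of an Euler product over the primitive cycles of $\mathcal B$. In the bulk $\mathcal A$ depends on $\Pi$ only through $p$, and we write $\mathcal A_p$.

Normalise the $x_e$ at the maximum to be unit vectors obeying eq. (5), and use coordinates $x_e+\xi_e$ with $\xi_e\perp x_e$. Put $|\xi|^2=\frac12\sum_e\|\xi_e\|_e^2$, summed over directed edges. The contour is a real form of this complex vector space, and on it

$$\ln\mathcal Z(x+\xi;E)=\ln\mathcal Z(x;E)-|\xi|^2+V(\xi)+O(|\xi|^3).$$

In a real orthonormal basis, $V(\xi)=\xi\cdot T\xi$ for a complex symmetric matrix $T$.

**Proposition 5.** *The kernel of $1-T$ is the complexification of a real subspace of dimension $\delta$. On its real orthogonal complement, $\operatorname{Re}(1-T)$ is positive definite. The limit (18) exists, and the integral over this complement satisfies*

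$$a(x)\int e^{-\zeta\cdot(1-T)\zeta}\prod_i\frac{d\zeta_i}{\sqrt\pi}=\mathcal A. \tag{19}$$

*If $E$ is not an eigenvalue of $H_1$, then $\mathcal A\ne0$.*

*Proof.* Lemma 3 also holds off the contour. Expanding it to second order at each vertex gives $\operatorname{Re}V(\xi)\le|\xi|^2$ for all complex $\xi$. Since $T$ is symmetric, $\|T\|\le1$.

A contraction has the same fixed vectors as its adjoint, which here is $\bar T$. Moreover, a real $\xi$ with $\operatorname{Re}\,\xi\cdot T\xi=|\xi|^2$ must be fixed. This proves the first two assertions, apart from the value of the dimension.

*The cycle expansion.* Average $e^{\tau V(\xi)+\tau V(\eta)}$, using the normalised weight $e^{-|\xi|^2}$ for $\xi$. The combined field has covariance $K_e-x_e\otimes x_{\bar e}$. By Wick's theorem, the logarithm of the average is a sum over closed walks $c=(e_1\to\dots\to e_\ell\to e_1)$. Each term is $\tau^\ell/2\ell$ times the contraction around the walk. Replacing the covariance by $K_e$ adds exactly one to this contraction, because mixed terms vanish by eq. (7).

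To evaluate the contraction, rescale the $x_e$ to have constant term one, which multiplies $K_e$ by $(x_e,x_{\bar e})$. Unitary symplectic changes of variables along the cycle diagonalise $\Pi$, move all the $h_e$ onto one edge and diagonalise their product. The contraction then factorises over flavours. For a flavour in the range of $\Pi$, put

$$x_e=1+\alpha_eD_v\,\omega,\qquad x_e^\circ=1-(1-\alpha_e)D_v\,\omega .$$

Comparing coefficients, with $\phi$ the phase on the edge, gives

$$J_eK_e=x_e\otimes x_{\bar e}-t_e^2g_eg_{\bar e}\;x_e^\circ\otimes x_{\bar e}^\circ-J_et_e\big(e^{i\phi}\bar\psi\psi'+e^{-i\phi}\bar\psi'\psi\big).$$

At a vertex, the normalised contractions of $x_ex_f$, $x_ex_f^\circ$, $x_e^\circ x_f^\circ$ and $\bar\psi\psi$ are $1$, $0$, $-1$ and $1/D_v$. Put $g_c=\prod_{e\in c}t_eg_e$. By eq. (2), the even terms around the cycle give $1+g_c^2$. The odd terms give $-2g_c\cos\phi_c$, where $\phi_c$ is the total phase. For the other flavours, $g_c$ is replaced by $\bar g_c$.

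The product over flavours is therefore $\det(1-u_{e_1}\cdots u_{e_\ell})$. In its expansion in exterior powers, the even powers come from the even block of $K_e$ and the odd powers from the odd block. Summing over walks gives

$$\det(1-\tau T)=\prod_{j\ge2\ \rm even}\det(1-\tau T_j),\qquad\mathbb E\,e^{\tau V(\eta)}=\prod_{j\ \rm odd}\det(1-\tau T_j)^{1/2}. \tag{20}$$

In particular, the second product is a polynomial in $\tau$.

*The zero modes.* Each block of $T_j$ is $L_{ef}^{j/2}$ times a unitary matrix. For $j\ge3$, the remark after eq. (4) shows that $(L_{ef}^{j/2})$ is similar to a strictly substochastic matrix. So $T_j$ has spectral radius less than one. The powers of $T_2$ are bounded, so the multiplicity of its eigenvalue one is the dimension of its fixed space.

Let $T_2\varphi=\varphi$. The norms of the components obey $\|\varphi_e\|\le\sum_fL_{ef}\|\varphi_f\|$. By the Perron–Frobenius theorem these inequalities are equalities, and $\|\varphi_e\|\propto y_e$. Any two edges in $\partial v$ occur together in one of the sums, because the degree is at least three. Equality in the triangle inequality thus gives

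$$\varphi_e=y_e\varphi_v,\qquad\varphi_v=\frac{\wedge^2u_e}{t_e^2|g_e|^2}\;\varphi_w, \tag{21}$$

for some bivectors $\varphi_v$. Conversely, every solution of eq. (21) is a fixed vector.

At an edge or a cusp, eq. (21) describes a constant bivector invariant under all $h_e$. Such bivectors form a space isomorphic to $\mathcal H_{\mathbb C}$, of dimension $\delta$.

In the bulk, we use the identity

$$\frac{E-W_v}{D_v}=1+\sum_{e\in\partial v}\frac{1-J_e}{J_e}.$$

Its left-hand side is not real for some $v$, so some $g_eg_{\bar e}$ is not real. Applying eq. (21) along this edge and back forces $\varphi_v\in\operatorname{Ran}\Pi\wedge\operatorname{Ran}(1-\Pi)$. On that subspace, the transport in eq. (21) is $\wedge^2h_e$. The solutions correspond to the elements of $\mathcal H_{\mathbb C}$ that are off-diagonal with respect to $\Pi$, and their dimension is $2\theta pq=\delta$.

Equation (19) now follows from eq. (20) by letting $\tau\uparrow1$.

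*Nonvanishing.* Only the factor $j=1$ in eq. (18) can vanish. The matrix $T_1$ is a direct sum of matrices with weights $t_eg_eU_e$, in which $g$ or $U$ may be conjugated. Suppose that $\varphi_e=t_eg_eU_e\sum_{e\to f}\varphi_f$ with $\varphi\neq0$, and put $\Phi_v=D_v^{-1}\sum_{e\in\partial v}\varphi_e$. Solving the equations for $e$ and $\bar e$ gives

$$\varphi_e=t_eU_e\Phi_w-\sigma_e\Phi_v.$$

Hence $\Phi\ne0$, and summation over $e\in\partial v$ gives $H_1\Phi=E\Phi$. The conjugated cases are identical. ∎

## 5. The correlation functions

Throughout this section the base graph, its weights and $k$ are fixed as in section 2. All estimates are uniform for $s$ in compact subsets of $\mathbb C^k$.

### 5.1. The bulk

**Theorem 1.** *Let $\mathcal B$ be connected with degrees at least three, let the gauge field be irreducible, and let $E$ be a regular bulk point. Then, as $N\to\infty$,*

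$$\begin{aligned}\mathcal G_N\Big(E+\frac sN\Big)={}&e^{(\operatorname{Re}m)\operatorname{tr}S}\sum_{p}c_p\,\mathcal A_p\,Z^{Np}\bar Z^{Nq}\,(8\pi^2\rho^2\kappa N)^{\theta pq}\int_{\mathrm{Gr}_p}e^{-i\pi\rho\operatorname{tr}S(2\Pi-1)}\,d\Pi\\&+o\big(|Z|^{nN}N^{\theta\lfloor n^2/4\rfloor}\big).\end{aligned} \tag{22}$$

*Here $p$ runs over the set $\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$, $q=n-p$, $d\Pi$ is the invariant probability measure, and*

$$c_p=\prod_{j=1}^p\frac{\Gamma(\theta j)}{\Gamma(\theta(q+j))}.$$

*The constants $\mathcal A_p$ are nonzero if $E$ is not an eigenvalue of $H_1$.*

*Proof.* By Proposition 4, eq. (8) localises on the manifolds $\mathrm{Gr}_p$. They consist of critical points and have dimension $2\theta pq$. By Proposition 5, their tangent spaces exhaust the kernel of the Hessian, and Laplace's method applies in the normal directions. By eq. (19), the normal integral leaves the factor

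$$(N/\pi)^{\theta pq}\,\mathcal A_p\,Z^{Np}\bar Z^{Nq}.$$

By eq. (16), the shift of the energies multiplies the integrand by a bounded factor. On $\mathrm{Gr}_p$ this factor tends to $\exp\operatorname{tr}S[m\Pi+\bar m(1-\Pi)]$.

It remains to find the volume. Equation (14) reads $\mathbf D_v=\operatorname{Re}D_v-iy_vY$, with $Y=-\pi\rho(2\Pi-1)$. By eq. (17), the induced metric is $8\pi^2\rho^2\kappa$ times the standard metric $\frac12\operatorname{tr}d\Pi^2$. In the standard metric, the projective space of dimension $l$ over the relevant field has volume $\pi^{\theta l}\Gamma(\theta)/\Gamma(\theta(l+1))$. The fibration of flag manifolds then gives $\operatorname{vol}\mathrm{Gr}_p=\pi^{\theta pq}c_p$. The components on which $pq$ is not maximal are absorbed in the error term. ∎

The integral in eq. (22) is the one found for the Gaussian ensemble of index $\beta$ [2, 3]. For $n=2p$, the number $c_p$ is the Keating–Snaith constant [1], and $s=0$ gives the moment formula quoted in the introduction. For $k=2$ and $x=\pi\rho(s_1-s_2)$, the integral equals

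$$\frac{3(\sin x-x\cos x)}{x^3}\quad(\beta=1),\qquad\frac{\sin x}{x}\quad(\beta=2).$$

The replica-symmetric saddle points are $\Pi=0$ and $\Pi=1$. They have the correct exponential weight, but for $n\ge2$ they miss the entire power of $N$.

### 5.2. The edges and the cusps

**Theorem 2.** *Let $\mathcal B$ and the gauge field be as in Theorem 1. Let $E$ be a regular edge ($R=2$) or a regular cusp ($R=3$), and put $\delta=n+\theta n(n-1)$. Then*

$$\begin{aligned}&\lim_{N\to\infty}\frac{\mathcal G_N\big(E+N^{-R/(R+1)}s\big)}{Z^{nN}\;N^{\delta/2-\delta/(R+1)}\;\exp\big(N^{1/(R+1)}\,m\operatorname{tr}S\big)}\\&\qquad=\mathcal A\Big(\frac\kappa\pi\Big)^{\delta/2}\int\exp\operatorname{tr}\Big(iSY-\frac{(iY)^{R+1}}{(R+1)\gamma}\Big)\,dY.\end{aligned} \tag{23}$$

*The measure $dY$ is Lebesgue measure for the metric $\operatorname{tr}Y^2$. The integral is over $\mathcal H+i\operatorname{sgn}(\gamma)1$ if $R=2$, and over $\mathcal H$ if $R=3$. The constant $\mathcal A$ is nonzero if $E$ is not an eigenvalue of $H_1$.*

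*Proof.* Put $f(x;\mathbf z)=\ln(\mathcal Z/Z^n)$ near the unique maximum.

*The action in the degenerate directions.* For small $X\in\mathcal H_{\mathbb C}$, insert $X$ in the power series (3) and define

$$x_e(X)=e^{\omega[\epsilon_e-\sigma_e(X)]}.$$

The matrices $\sigma_e(X)$ are self-dual, and they commute with each other and with the $h_e$. Hence $x(X)$ solves eq. (7) for the matrix-valued energy $\mathbf z=z(X)$. At $\mathbf z=E$, the gradient of $f$ at $x(X)$ is therefore $O(|X|^R)$.

Along this family, the matrix $\nu\sum_v\mathbf D_v^{-1}$ in eq. (16) equals $m+X+O(|X|^2)$. Expanding the criticality condition to first order in $z(X)-E$ gives

$$df(x(X);E)=-\operatorname{tr}(X^R\,dX)/\gamma+O(|X|^{R+1}|dX|).$$

After integration,

$$f(x(X);E)=-\frac{\operatorname{tr}X^{R+1}}{(R+1)\gamma}+O(|X|^{R+2}). \tag{24}$$

Since $R\ge2$, the tangent vectors of the family at $X=0$ lie in the kernel of $1-T$. By Proposition 5 they span it.

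Take $X=iY$ with $Y\in\mathcal H$. To first order, $x(iY)$ agrees with the configuration $e^{\alpha_e\omega[\mathbf D_v]}$ with $\mathbf D_v=D_v\exp(-iy_vY/D_v)$. This configuration maximises every vertex factor, so eqs. (5) and (7) have proportional right-hand sides for it. Hence the direction $iY$ is tangent to the contour. We have thus identified the real kernel with $\mathcal H$, and its metric is given by eq. (17).

*The normal integral.* Write $\xi=(Y,\zeta)$, with $\zeta$ orthogonal to the kernel. For small complex $Y$ and $\mathbf z-E$, the equation $\partial_\zeta f=0$ has a unique small solution $\zeta_*$, which is $O(|Y|^2)$ at $\mathbf z=E$. Let $f_*(Y;\mathbf z)$ be the value of $f$ there.

The point $x(X)$ has coordinates with $iY=X+O(|X|^2)$. By the bound on the gradient, it also has $\zeta-\zeta_*=O(|X|^R)$. So eq. (24) differs from $f_*(Y;E)$ by $O(|X|^{2R})$. Together with eq. (16), this gives

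$$\begin{aligned}f_*(Y;\mathbf z)={}&-\frac{\operatorname{tr}(iY)^{R+1}}{(R+1)\gamma}+\operatorname{tr}\big[(\mathbf z-E)(m+iY)\big]\\&+O\big(|Y|^{R+2}+|\mathbf z-E|\,|Y|^2+|\mathbf z-E|^2\big).\end{aligned} \tag{25}$$

Restrict $\zeta$ to a small real ball, and $Y$ to a much smaller complex ball. Translating the $\zeta$-ball by $\zeta_*$ costs an exponentially small error, since $\operatorname{Re}f<-c$ near its boundary. Laplace's method then applies uniformly in $Y$. With its share of the prefactor in eq. (8), the $\zeta$-integral equals $e^{Nf_*}$ times a bounded amplitude. By eq. (19), this amplitude tends to $\mathcal A$ as $N\to\infty$, $Y\to0$ and $\mathbf z\to E$.

Apply the same estimate to the integral of $e^{Nf}$ alone. Because the maximum on the contour is unique, it shows that

$$\operatorname{Re}f_*(Y;E)<0\qquad\text{for small real }Y\ne0. \tag{26}$$

*The remaining integral.* If $R=3$, then $\gamma>0$, and eq. (25) gives $\operatorname{Re}f_*(Y;E)\le-c|Y|^4$ for small real $Y$.

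If $R=2$, translate the real $Y$-ball by $i\operatorname{sgn}(\gamma)N^{-1/3}$ times the identity. By eq. (26), the boundary terms are exponentially small. Integrating the derivative of $f_*$ along the translation, and using eqs. (25) and (26), gives

$$N\operatorname{Re}f_*\big(Y+i\operatorname{sgn}(\gamma)N^{-1/3};E\big)\le-cN^{2/3}|Y|^2+C.$$

In both cases, rescale $Y$ by $N^{-1/(R+1)}$. After removing the term containing $m$, the shift of the energies contributes at most $C(1+|Y|)$ to the exponent. The error terms in eq. (25), multiplied by $N$, tend to zero pointwise. The measure before rescaling is $(\kappa N/\pi)^{\delta/2}dY$. Dominated convergence now yields eq. (23). ∎

For $R=2$, eq. (23) is the matrix Airy integral that describes the soft edge of the Gaussian ensembles [2, 3]. For $R=3$, it is the matrix version of the Pearcey integral, which describes the closing of a spectral gap [24].

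### 5.3. The largest new eigenvalue

Take $r=1$, $t_e=U_e=1$ and $W_v=0$, so that $H_N$ is the adjacency matrix of the lift. Its new eigenvalues are the roots of $\det(z-H_N)/\det(z-H_1)$. Let $E_*$ be the spectral radius of the covering tree.

For a connected loopless base, Hall, Puder and Sawin [15] proved two facts about the average of this quotient. All its roots lie in $[-E_*,E_*]$, and some $N$-lift has no new eigenvalue above its largest root. Theorem 2 locates that root.

**Corollary 6.** *Let $\mathcal B$ be connected and loopless, with degrees at least three, and suppose that $E_*$ is not an eigenvalue of $\mathcal B$. Then $E_*$ is a regular edge with $\gamma>0$. As $N\to\infty$, there are $N$-lifts whose new eigenvalues are all at most*

$$E_*-\big(a_1+o(1)\big)\,\gamma^{-1/3}N^{-2/3},$$

*where $-a_1=-2.338\ldots$ is the largest zero of the Airy function.*

*Proof.* For real $z>E_*$, both $g_e$ and $D_v$ are positive. By eq. (1), $g_e<z$, so $g_e$ has a finite nonzero limit at $E_*$.

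If some $D_v$ vanished there, eq. (2) and connectedness would give $g_eg_{\bar e}=1$ on every edge. The product of the entries of $L$ along a closed non-backtracking walk, or along its reverse, would then be at least one. But $L$ has spectral radius at most one, as in the proof of Lemma 1. Conjugation by its Perron vector makes every entry smaller than one, which is a contradiction.

So $E_*$ is regular and all $g_e$ are real. It is not a cusp, since eq. (3) gives a cusp positive density on both sides. It is thus an edge, and $\gamma>0$ because $m(z)$ is real for $z>E_*$.

For $k=1$, the right-hand side of eq. (23) is a nonzero multiple of $\operatorname{Ai}(\gamma^{1/3}s)$. Hurwitz's theorem and the two facts quoted from [15] finish the proof. ∎

## 6. Final remarks

We have evaluated the fermionic replica integral for random lifts, for every fixed number of replicas, at all regular energies of the spectrum. The Gaussian form of the order parameter, which is assumed in [7, 8], is here a consequence of Lemma 3. The same lemma fixes the pattern of replica symmetry breaking. The geometry of the base enters only through the scale factors and the Euler product (18). The limiting function depends only on $\beta$ and on the local shape of the density of states.

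The results concern positive integer powers of characteristic polynomials near a single energy. We have not justified a continuation in the number of replicas, and we have not treated ratios of determinants. The characteristic function of the number of eigenvalues studied in [8] requires such an extension, and so does the local eigenvalue process. Neither is obtained here. The excluded energies, which include atoms of the spectrum and the chiral point of a bipartite base, also need a separate analysis.
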